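# White noise asymptotically maximizes the "Einstein from noise" selection bias for a random reference

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $n$ images of dimension $p$ are ranked by their cross correlation with a reference, and that the top $m$ are averaged. For independent white-noise images, the correlation of the average with the reference is known to be about $\sqrt{2\gamma/(1+2\gamma)}$, where $\gamma=\frac mp\ln\frac nm$. We ask whether any other stack of images, natural or designed, can do better. For a reference drawn uniformly from the unit sphere, we prove that none can, up to $o_p(1)$, provided that $m\to\infty$ and $m/n\to0$. If also $m/p\to0$ and $\ln(1+\gamma)=o(\ln m)$, a sharper statement holds. Every reconstruction of a Gaussian reference from the selected indices and their scores, linear or not, has signal-to-noise ratio at most $2\gamma(1+o_p(1))$. The plain average of white noise attains this value, whereas counting subsets gives only the bound $e^{2\gamma}-1$. Under the same conditions we obtain sharp limits for the spurious fit after marginal screening with an arbitrary design, and for top-$m$ sparse autoencoders with an arbitrary decoder and Gaussian input.

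**Key words and phrases:** Cross correlation; cryogenic electron microscopy; log-concave distribution; marginal screening; model bias; sparse autoencoder.

## 1. Introduction

Particle images in cryogenic electron microscopy (cryo-EM) are too noisy to be judged one at a time. They are often picked by comparison with a template and then averaged. The average may resemble the template even when no particle is present. This effect was studied by Stewart and Grigorieff (2004) and named "Einstein from noise" by Henderson (2013).

Wang et al. (2021) quantified it in a selection model. They drew $n$ independent images uniformly from the unit sphere of $\mathbb R^p$, and averaged the $m$ images most correlated with a reference. When $m\to\infty$, $m/n\to0$ and $(\ln n)^2/p\to0$, they showed that the correlation of the average with the reference is

$$
\sqrt{\frac{2\gamma}{1+2\gamma}}+o_p(1),\qquad \gamma=\frac mp\ln\frac nm. \tag{1}
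$$

Balanov et al. (2025) later found the large-sample limits of template picking for spherically symmetric noise and for stationary Gaussian noise. Balanov et al. (2024) and Yin and Ling (2026) analyzed versions in which the images are aligned to the template. Each of these studies starts from a probability model for the noise.

A real stack contains ice, contaminants and overlapping patches, and need not follow any such model. This raises the question of how large the bias can be over *all* stacks. There is reason to expect a value above (1). The term 1 in its denominator arises because the parts of the selected images orthogonal to the reference add up like a random walk. A designed stack might make these parts cancel, or a nonlinear reconstruction might remove them.

To our knowledge, the best bound available for arbitrary stacks comes from counting the subsets of size $m$; see Fletcher et al. (2006) and Akçakaya and Tarokh (2008). For fixed $\gamma$ it limits the correlation to $\sqrt{1-e^{-2\gamma}}$. The work closest in spirit to ours is Shevchenko et al. (2022), who found the optimal mean squared error of two-layer autoencoders on Gaussian data. Their analysis needs an odd activation applied entrywise and a linear decoder, so it does not cover ranking. O'Neill et al. (2025) proved that one-layer encoders cannot perform sparse inference exactly, without determining the size of the loss.

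We show that, for a uniformly random reference, (1) is the largest possible bias as $m\to\infty$ and $m/n\to0$. Under the additional growth conditions (4) below, the constant 2 in the signal-to-noise ratio $2\gamma$ cannot be improved by any stack combined with any reconstruction from the selected indices and scores.

Section 2 gives the model, an example showing why counting cannot settle the question, and the main theorems. Section 3 contains a numerical comparison and applications, and Section 4 concludes. The proofs are in the Appendix.

## 2. Statistical Model and Main Results

### 2.1 Notation, terminology, and model

A *stack* is any list of vectors $\boldsymbol x_1,\dots,\boldsymbol x_n\in\mathbb R^p$, where $p\ge2$. Repetitions and unequal norms are allowed. Let $\boldsymbol g\sim N(0,I_p)$, so that the reference $\boldsymbol r=\boldsymbol g/\|\boldsymbol g\|$ is uniform on the unit sphere $\mathcal S^{p-1}$. Image $i$ has the *score*

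$$
y_i=b_i+\boldsymbol x_i^\top\boldsymbol g,
$$

where the $b_i$ are fixed offsets. The images are ranked by score, with ties broken by index, and $A$ denotes the set of the top $m$ indices. With zero offsets, this is the ranking by $\boldsymbol r^\top\boldsymbol x_i$. The *bias* is

$$
\rho_{n,p,m}=\frac{\boldsymbol r^\top\sum_{i\in A}\boldsymbol x_i}{\|\sum_{i\in A}\boldsymbol x_i\|},
$$

with $0/0=0$. A *white-noise stack* consists of iid uniform vectors on $\mathcal S^{p-1}$, independent of $\boldsymbol g$, with zero offsets. By rotation invariance, its bias has the distribution studied by Wang et al. (2021).

A *reconstruction rule* is a measurable map from $(A,(y_i)_{i\in A})$ to a linear subspace $\mathcal W$ of dimension at most $m$. The rule may depend on the whole stack and on the offsets. Writing $P_{\mathcal W}$ for orthogonal projection, put

$$
\rho_{\mathcal W}=\|P_{\mathcal W}\boldsymbol r\|.
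$$

We call $\rho_{\mathcal W}^2/(1-\rho_{\mathcal W}^2)$ the *signal-to-noise ratio*. A single reconstructed image corresponds to a line $\mathcal W$. For $\mathcal W=\operatorname{span}\{\boldsymbol x_i:i\in A\}$ we write $\rho^*_{n,p,m}$ instead of $\rho_{\mathcal W}$. This is the correlation of the best linear combination of the selected images, so $\rho_{n,p,m}\le\rho^*_{n,p,m}$.

Throughout,

$$
L=\ln(n/m),\qquad \gamma=mL/p.
$$

Limits are taken as $n\to\infty$, and $p$, $m$, the stack, the offsets and the rule may all depend on $n$. The notation $Z\le a(1+o_p(1))$ means that $\mathrm P(Z>(1+\delta)a)\to0$ for every $\delta>0$. Our upper bounds hold for every sequence of stacks. They are therefore uniform over stacks, and apply to random stacks independent of $\boldsymbol g$.

### 2.2 Demonstration that counting does not settle the question

Let $m\to\infty$, $L\to\infty$ and $\gamma\to\gamma_0\in(0,\infty)$. There are $e^{(\gamma_0+o(1))p}$ subsets of size $m$. For a fixed $m$-dimensional subspace $V$, the variable $\|P_V\boldsymbol r\|^2$ has a beta distribution, and exceeds $u\in(0,1)$ with probability $(1-u)^{p/2+o(p)}$. By the union bound, any way of choosing and averaging $m$ images gives a correlation of at most

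$$
\sqrt{1-e^{-2\gamma_0}}+o_p(1). \tag{2}
$$

A slight change in the selection rule attains (2). Let $d\to\infty$ and $K=\lceil e^{\gamma_0d}\rceil$. By Theorem 1 of Wang et al. (2021), there are $K$ points on $\mathcal S^{d-1}$ whose largest correlation with a uniform direction has mean $c_d\ge\sqrt{1-e^{-2\gamma_0}}-o(1)$. Put $p=md$ and $n=mK$, split $\mathbb R^p$ into $m$ orthogonal blocks, and place a copy of these points in each block.

Now select the best image *from each block*. If $\boldsymbol r_1$ is the first block of $\boldsymbol r$, the average of the selected images has expected correlation

$$
\sqrt m\,\mathrm E\|\boldsymbol r_1\|\,c_d=(1+o(1))\,c_d .
$$

So any improvement on (2) must use the fact that all the images compete in a single ranking.

### 2.3 Predictability of the selection set

The special feature of a single ranking is that a noisy copy of the reference predicts it well. For $0<\varepsilon<1$, let

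$$
\boldsymbol g_\varepsilon=\sqrt{1-\varepsilon}\,\boldsymbol g+\sqrt\varepsilon\,\tilde{\boldsymbol g},
$$

where $\tilde{\boldsymbol g}$ is an independent copy of $\boldsymbol g$. For a discrete variable $Y$, we write $\mathrm p(Y\mid\mathcal G)$ for its conditional mass function given $\mathcal G$, evaluated at the realized value of $Y$.

**Theorem 1.** *Let $m\to\infty$ and $m/n\to0$. Let $\varepsilon=\varepsilon_n\in(0,1)$ satisfy $\varepsilon L\to\infty$ and $\ln(1/\varepsilon)=o(\ln m)$. Then, for arbitrary dimensions, stacks and offsets,*

$$
-\ln \mathrm p(A\mid\boldsymbol g_\varepsilon)\le\varepsilon mL\,(1+o_p(1)). \tag{3}
$$

It takes about $mL$ nats to specify a subset of size $m$. Theorem 1 says that, if a fraction $\varepsilon$ of the variance of the reference is unknown, then at most about a fraction $\varepsilon$ of this amount is still needed.

### 2.4 Asymptotic results on the bias

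The next two theorems assume that

$$
m\to\infty,\qquad m/n\to0,\qquad m/p\to0,\qquad \ln(1+\gamma)=o(\ln m). \tag{4}
$$

If $\gamma$ is bounded, the last two conditions follow from the first two. If $\ln n=p^{o(1)}$, the last follows from the first three.

**Theorem 2.** *Under (4), for arbitrary stacks, offsets and reconstruction rules,*

$$
\frac{\rho_{\mathcal W}^2}{1-\rho_{\mathcal W}^2}\le2\gamma\,(1+o_p(1)).
$$

**Theorem 3.** *Under (4), a white-noise stack satisfies $\mathrm P(\rho_{n,p,m}>0)\to1$ and*

$$
\frac{\rho_{n,p,m}^2}{1-\rho_{n,p,m}^2}=2\gamma\,(1+o_p(1)).
$$

**Theorem 4.** *Let $m\to\infty$ and $m/n\to0$, with no condition on the growth of $p$.*

*(i) For arbitrary stacks and offsets,*

$$
\rho_{n,p,m}\le\rho^*_{n,p,m}\le\sqrt{\frac{2\gamma}{1+2\gamma}}+o_p(1).
$$

*(ii) A white-noise stack has $\rho_{n,p,m}=\sqrt{2\gamma/(1+2\gamma)}+o_p(1)$. Hence, with zero offsets,*

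$$
\sup_{\boldsymbol x_1,\dots,\boldsymbol x_n}\mathrm E(\rho_{n,p,m})=\sqrt{\frac{2\gamma}{1+2\gamma}}+o(1).
$$

**Remark 1.** Theorem 3 is a routine extension of the calculation of Wang et al. (2021). It is included to show that Theorem 2 is sharp throughout the range (4). The new content lies in the upper bounds.

**Remark 2.** Neither condition of Theorem 4 can be dropped. For $m=1$ and $(\ln n)/p\to\gamma_0$, white noise itself attains (2), by Theorem 1 of Wang et al. (2021). For $n=2p$ and $m=p$, the stack of signed coordinate vectors gives $\rho_{n,p,m}^2\to2/\pi\approx0.637$, while $2\gamma/(1+2\gamma)\approx0.581$.

**Remark 3.** Theorem 2 needs some restriction on both $m/p$ and $\gamma$. If $m\ge p$, the selected images may span $\mathbb R^p$. If $L/p\to\kappa\in(0,\infty)$, Lemma A6 shows that white noise has signal-to-noise ratio at least $m(e^{2\kappa}-1)(1-o_p(1))$, which exceeds $2\gamma\sim2\kappa m$. We do not claim that the last condition in (4) is the weakest possible.

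**Remark 4.** The proof of Theorem 1 compares a random fraction $q$ of the images with a random pivot image. The outcomes confine the reference to a convex polyhedron, and each further comparison cuts that polyhedron by one hyperplane. We bound the information in a cut by an integral over the new face, and sum these integrals by the divergence theorem. The result is a differential inequality, (A.6), that links the sampling fraction to the noise level.

Several ideas here are borrowed. Random sampling to obtain convex cells goes back to Clarkson and Shor (1989). Differentiating entropy in a sampling fraction is familiar from Ashikhmin et al. (2004) and Montanari (2008). Lemma A2 is modeled on the HWI inequality of Otto and Villani (2000), and Lemma A4(i) is a form of de Bruijn's identity; see Guo et al. (2005).

## 3. Numerical Comparison and Applications

Table 1 compares the counting bound with the true maximum. Its entries are evaluated from the limiting formulas and are not simulation results.

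**Table 1: Limiting bounds over all stacks.**

| $\gamma$ | 0.25 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| Correlation, counting bound (2) | 0.627 | 0.795 | 0.930 | 0.991 | 0.9998 |
| Correlation, Theorem 4 | 0.577 | 0.707 | 0.816 | 0.894 | 0.943 |
| Signal-to-noise ratio, counting bound | 0.65 | 1.72 | 6.39 | 53.6 | 2980 |
| Signal-to-noise ratio, Theorem 2 | 0.5 | 1 | 2 | 4 | 8 |

**Dependent noise.** Suppose that the joint law of the images is unchanged when the same rotation is applied to all of them. The images may otherwise be arbitrarily dependent. The bias then has the same law for every fixed reference as for a uniform one, so Theorem 4(i) applies to each fixed reference.

Wang et al. (2021) proposed rejecting the pure-noise hypothesis when $\rho_{n,p,m}$ is large. If $m\to\infty$ and $m/n\to0$, the threshold $\sqrt{2\gamma/(1+2\gamma)}+\delta$, with $\delta>0$ fixed, has size tending to zero over this whole class of null laws.

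**Marginal screening.** Consider a regression with $p$ observations, $n$ fixed nonzero covariates and a pure-noise response $\sigma\boldsymbol g$. Keep the $m$ covariates with the largest absolute marginal correlations (Fan and Lv, 2008), and fit them by least squares. The resulting spurious fit makes the residual variance too small; see Fan et al. (2012, 2018).

Apply Theorem 2 to the $2n$ signed, normalized columns, noting that $\ln(2n/m)\sim L$. Under (4), for every design, the residual sum of squares satisfies

$$
\frac{\mathrm{RSS}}{p-m}\ge\frac{\sigma^2}{1+2\gamma}\,(1-o_p(1)).
$$

An iid Gaussian design attains this bound, by the proof of Lemma A6 with absolute correlations in place of correlations.

**Sparse autoencoders.** A top-$m$ autoencoder (Makhzani and Frey, 2013) keeps the $m$ largest of $n$ affine functions of its input. Let $\hat{\boldsymbol g}$ be any measurable function of this code, for example the output of a deep network. Taking $\mathcal W=\operatorname{span}(\hat{\boldsymbol g})$ gives, under (4),

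$$
\frac{\|\boldsymbol g-\hat{\boldsymbol g}\|^2}{p}\ge\frac{1-o_p(1)}{1+2\gamma}.
$$

By Theorem 3, a white-noise encoder followed by a suitably rescaled average attains this error. Thus, on standard Gaussian data in the range (4), training the encoder and the decoder gives no first-order gain.

## 4. Concluding Remarks

Formula (1) was derived for one noise model. We have shown that, for a random reference and with $m$ and $n/m$ large, it is the limit of what selection by a single ranking can achieve. Some randomness of the reference relative to the stack is necessary, since a stack could contain copies of any given picture.

The errors in our proof decay only logarithmically, so the theorems give no numerical guarantee for stacks of practical size. It would be useful to have sharper rates, and to describe the stacks that come close to equality.

Alignment by rotation and translation chooses one pose from each group of candidates. Section 2.2 shows that our bound fails for general groups of candidates. We do not know whether it survives when each group consists of the poses of one image.

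## A. Appendix

Section A.1 contains auxiliary lemmas, Section A.2 proves Theorem 1, and Section A.3 proves Theorems 2–4. Vectors are no longer set in bold. We use three published results.

- **Prékopa (1973).** Integrating some of the variables out of a log-concave function gives a log-concave function.
- **Grünbaum's inequality** (see Lovász and Vempala, 2007). A real random variable with a log-concave density exceeds its mean with probability at least $1/e$.
- **Nelson (1973).** If $G,G'$ are jointly Gaussian $N(0,I_p)$ vectors with cross covariance $cI_p$, then $\|\mathrm E(F(G)\mid G')\|_{1+\theta}\le\|F(G)\|_{1+c^2\theta}$ for all $\theta>0$.

### A.1. Auxiliary lemmas

A *truncated normal law* is a standard normal law conditioned on a convex set $C$ with nonempty interior. The set $C$ may be the whole space.

**Lemma A1.** *Let $\xi$ have a truncated normal law $\nu$ with mean $\mu$.*

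*(i) $\operatorname{Cov}(\xi)\preceq I$, and every event $E$ with $\nu(E)>0$ satisfies $\|\mathrm E(\xi\mid E)-\mu\|^2\le-2\ln\nu(E)$.*

*(ii) If $V$ is a subspace of dimension $d$, then $\mathrm E\|\mathrm E(\xi\mid P_V\xi)-\mu\|^2\le4d$.*

*Proof.* (i) The function $1_C(z)e^{-\|z-\theta\|^2/2}$ is jointly log-concave in $(z,\theta)$. By Prékopa's theorem, $\ln\mathrm Ee^{\theta^\top\xi}-\|\theta\|^2/2$ is concave in $\theta$. Its Hessian at zero gives the covariance bound, and its tangent at zero gives $\mathrm Ee^{\theta^\top(\xi-\mu)}\le e^{\|\theta\|^2/2}$. For $\theta=\mathrm E(\xi\mid E)-\mu$, Jensen's inequality bounds the left side below by $\nu(E)e^{\|\theta\|^2}$.

(ii) Let $f$ be the density of $v=P_V\xi$, and let $\mu(v)=\mathrm E(\xi\mid v)$. By Prékopa's theorem,

$$
\Phi(v,\theta)=\ln f(v)+\ln\mathrm E(e^{\theta^\top\xi}\mid v)-\|\theta\|^2/2
$$

is jointly concave. Hence $\Phi(v,\theta)+\Phi(v',-\theta)\le2\ln\|f\|_\infty$. Apply Jensen's inequality to both terms and take $\theta=(\mu(v)-\mu(v'))/2$. This gives

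$$
\tfrac14\|\mu(v)-\mu(v')\|^2\le\ln\frac{\|f\|_\infty}{f(v)}+\ln\frac{\|f\|_\infty}{f(v')}.
$$

Each term on the right has mean at most $d$ (Bobkov and Madiman, 2011). To see this, integrate $f(\lambda v+(1-\lambda)v_0)\ge f(v)^\lambda f(v_0)^{1-\lambda}$ over $v$ and use Jensen's inequality, obtaining

$$
-d\ln\lambda\ge(1-\lambda)\,\mathrm E\ln\{f(v_0)/f(v)\}.
$$

Then let $\lambda\uparrow1$ and take the supremum over $v_0$. Taking $v,v'$ independent now proves (ii). □

**Lemma A2.** *Let $\xi$ have a truncated normal law $\nu$ with mean $\mu$. Let $u$ be a unit vector and suppose that $\pi=\nu(u^\top\xi>a)\in(0,1)$. Let $\mu_+$ and $\mu_-$ be the conditional means of $\xi$ on this event and its complement, and let $f$ be the density of $u^\top\xi$ at $a$. Put*

$$
\mathsf h=-\pi\ln\pi-(1-\pi)\ln(1-\pi),\qquad
\mathsf j=\tfrac12\pi\|\mu_+-\mu\|^2+\tfrac12(1-\pi)\|\mu_--\mu\|^2 .
$$

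*Then, for every $\eta>0$,*

$$
\mathsf h+\mathsf j\le f\,u^\top(\mu_+-\mu_-)+\eta\,\mathsf h+(3+\eta^{-1})\pi .
$$

*Proof.* Write $\ell=-\ln\pi$. By Prékopa's theorem,

$$
\Phi(s,\theta)=\ln\mathrm E\big[1\{u^\top\xi>s\}\,e^{\theta^\top\xi-\|\theta\|^2/2}\big]
$$

is jointly concave. At $(a,0)$ it has value $-\ell$ and gradient $(-f/\pi,\mu_+)$.

Take $s=u^\top\mu$ and $\mu'=\mathrm E(\xi\mid u^\top\xi>s)$. Grünbaum's inequality and Jensen's inequality bound $\Phi$ below, and concavity bounds it above:

$$
-1+\theta^\top\mu'-\tfrac12\|\theta\|^2\le\Phi(s,\theta)\le-\ell+\frac f\pi(a-s)+\theta^\top\mu_+ .
$$

Choose $\theta=\mu'-\mu_+$. Since $a\le u^\top\mu_+$ and $s\ge u^\top\mu_-$, we get

$$
\ell+\tfrac12\|\mu_+-\mu'\|^2\le1+\frac f\pi\,u^\top(\mu_+-\mu_-).
$$

Lemma A1(i) gives $\|\mu'-\mu\|\le\sqrt2$ and $\|\mu_+-\mu\|\le\sqrt{2\ell}$. Hence $\|\mu_+-\mu'\|^2\ge\|\mu_+-\mu\|^2-4\sqrt\ell$, and

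$$
\pi\big(\ell+\tfrac12\|\mu_+-\mu\|^2\big)\le f\,u^\top(\mu_+-\mu_-)+\pi(1+2\sqrt\ell).
$$

By Lemma A1(i) again, the other two terms of $\mathsf h+\mathsf j$ add up to at most $-2(1-\pi)\ln(1-\pi)\le2\pi$. Finally, $2\pi\sqrt\ell\le\eta\pi\ell+\pi/\eta\le\eta\mathsf h+\pi/\eta$. □

**Lemma A3.** *Let finitely many closed convex polyhedra $C_\alpha$ with nonempty interiors partition $\mathbb R^p$ up to a null set. Let $\xi\sim N(0,I_p)$ have density $\varphi$, and put $\mu_\alpha=\mathrm E(\xi\mid\xi\in C_\alpha)$. For two cells meeting in dimension $p-1$, let $u_{\alpha\beta}$ be the unit normal pointing from $C_\alpha$ to $C_\beta$, and define the face term*

$$
w_{\alpha\beta}=u_{\alpha\beta}^\top(\mu_\beta-\mu_\alpha)\int_{C_\alpha\cap C_\beta}\varphi\,dS .
$$

*Then $w_{\alpha\beta}\ge0$. The sum of the face terms over unordered pairs equals $\sum_\alpha\mathrm P(\xi\in C_\alpha)\|\mu_\alpha\|^2$.*

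*Proof.* The hyperplane containing $C_\alpha\cap C_\beta$ separates the two cells, and each cell contains its own mean. Thus $w_{\alpha\beta}\ge0$. Since $\nabla\varphi(z)=-z\varphi(z)$, the divergence theorem gives

$$
\mathrm P(\xi\in C_\alpha)\,\mu_\alpha=-\sum_\beta u_{\alpha\beta}\int_{C_\alpha\cap C_\beta}\varphi\,dS .
$$

Take the inner product with $\mu_\alpha$ and sum over $\alpha$. □

Let $B$ be a standard Brownian motion in $\mathbb R^p$. For $0<t\le1$, the vector $\xi_t=(B_1-B_{1-t})/\sqrt t$ is standard normal and independent of $B_{1-t}$.

**Lemma A4.** *Let $Y$ be a function of $B_1$ with finitely many values. Put*

$$
S_t=-\ln\mathrm p(Y\mid B_{1-t}),\qquad H(t)=\mathrm ES_t,\qquad J(t)=\tfrac12\mathrm E\|\mathrm E(\xi_t\mid Y,B_{1-t})\|^2 .
$$

*(i) $H$ is continuously differentiable on $(0,1]$, with $tH'(t)=J(t)$ and $0\le J(t)\le H(t)$.*

*(ii) $\mathrm E(tS_1-S_t)_+\le2\sqrt{tH(1)}$.*

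*Proof.* (i) For a value $\alpha$ of positive probability, let

$$
f_\alpha=\mathrm P(Y=\alpha\mid B_{1-t}=x),\qquad \mu_\alpha=\mathrm E(\xi_t\mid Y=\alpha,B_{1-t}=x).
$$

Then $\nabla_xf_\alpha=f_\alpha\mu_\alpha/\sqrt t$. Lemma A1(i) gives $\|\mu_\alpha\|^2\le-2\ln f_\alpha$, which proves $J\le H$. It also shows that $f_\alpha\|\mu_\alpha\|^2$ and $(1+\ln f_\alpha)\nabla f_\alpha$ are bounded when $t$ is bounded away from zero.

Along the Brownian path, $f_\alpha$ is a positive martingale in the time $1-t$. Itô's formula therefore gives

$$
H'(t)=\sum_\alpha\mathrm E\frac{\|\nabla f_\alpha\|^2}{2f_\alpha}=\frac{J(t)}t .
$$

The right side is continuous by bounded convergence.

(ii) Write $p_\alpha=\mathrm P(Y=\alpha)$. Nelson's inequality with $c^2=1-t$ gives

$$
\mathrm Ef_\alpha^{1+\theta}\le p_\alpha^{(1+\theta)/(1+c^2\theta)}\le p_\alpha^{1+t\theta/(1+\theta)}.
$$

Hence

$$
\mathrm E\exp\Big\{\theta\Big(\frac{tS_1}{1+\theta}-S_t\Big)\Big\}=\sum_\alpha p_\alpha^{-t\theta/(1+\theta)}\,\mathrm Ef_\alpha^{1+\theta}\le1 .
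$$

Since $x_+\le e^x$, it follows that $\mathrm E(tS_1-S_t)_+\le\theta^{-1}+\theta tH(1)$. Minimize over $\theta$. □

**Lemma A5.** *Let $Y$ take finitely many values. Let $Q$ be a $\mathcal G$-measurable nonnegative function of these values with total mass at most one. Then*

$$
\mathrm E\{\ln Q(Y)-\ln\mathrm p(Y\mid\mathcal G)\}_+\le1
\quad\text{and}\quad
\mathrm E\{-\ln\mathrm p(Y\mid\mathcal G)\}\le\mathrm E\{-\ln Q(Y)\}.
$$

*Proof.* We have $\mathrm E\{Q(Y)/\mathrm p(Y\mid\mathcal G)\}\le1$. Use $x_+\le e^x$ for the first claim and Jensen's inequality for the second. □

**Lemma A6.** *Consider a white-noise stack with $L\to\infty$. Let $\tau=\tau_n>0$ satisfy*

$$
\limsup\tau<1,\qquad \limsup\frac{p}{2L}\ln\frac1{1-\tau^2}<1 .
$$

*There is a variable $Z\ge0$ with mean 1 and variance at most $2/(p-1)$ such that, with probability tending to one,*

$$
\rho_{n,p,m}>0\quad\text{and}\quad\frac{\rho_{n,p,m}^2}{1-\rho_{n,p,m}^2}\ge\frac{m\tau^2}{(1-\tau^2)Z}.
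$$

*Proof.* Condition on $r$. Following Wang et al. (2021), write the images as $T_ir+(1-T_i^2)^{1/2}V_i$. The $V_i$ are iid uniform unit vectors orthogonal to $r$, independent of the $T_i$. The density of $T_i$ is $c_p(1-s^2)^{(p-3)/2}$, where $c_p\sim\sqrt{p/(2\pi)}$.

By passing to subsequences, assume that $p$ is bounded or tends to infinity. In the first case $\mathrm P(T_1>\tau)$ is bounded away from zero. In the second, integrate over $[\tau,\tau+p^{-1/2}]$ and use $p\tau^2=O(L)$ to get

$$
\ln\mathrm P(T_1>\tau)\ge\frac p2\ln(1-\tau^2)-O(\sqrt L).
$$

In both cases $n\,\mathrm P(T_1>\tau)/m\to\infty$. So all selected images have $T_i>\tau$, with probability tending to one.

The conclusion follows on taking

$$
Z=\frac{\|\sum_{i\in A}(1-T_i^2)^{1/2}V_i\|^2}{\sum_{i\in A}(1-T_i^2)} .
$$

Its mean and variance are as stated because the variables $V_i^\top V_j$, $i<j$, are centered and uncorrelated, with variance $1/(p-1)$. □

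### A.2. Proof of Theorem 1

We may take $g=B_1$ and $g_\varepsilon=B_{1-\varepsilon}/\sqrt{1-\varepsilon}$. Throughout, $n$ is sufficiently large.

**Step 1: a random pivot.** Let $\Pi$ contain each index independently with probability $1/m$, independently of $B$. The pivot $j_*$ is the highest-ranked member of $\Pi$. If $\Pi$ is empty, it is the lowest-ranked index overall.

Let $\sigma_i$ be the indicator that $i$ ranks above $j_*$, and put $N=\sum_i\sigma_i$. Then

$$
\mathrm P(N\ge k\mid B)=(1-1/m)^k,\qquad0\le k\le n-1. \tag{A.1}
$$

In particular, $N$ is independent of $B$, and $\mathrm EN\le m$.

For $I\subseteq\{1,\dots,n\}$, define the label $Y_I=(j_*,(\sigma_i)_{i\in I})$. Given $\Pi$, each value of $Y_I$ is specified by a list of pairwise comparisons of scores. Up to null sets, the level sets of $Y_I$ are therefore convex polyhedra. Adding an index $i$ to $I$ either leaves a cell unchanged or cuts it along the hyperplane $y_i=y_{j_*}$. Given $B_{1-t}$, the same statements hold in the variable $\xi_t$.

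Let $H_I(t)$ and $J_I(t)$ be the quantities of Lemma A4 for $Y_I$, computed given $\Pi$ and then averaged over $\Pi$. Let $I_q$ contain each index independently with probability $q$, and put

$$
H(q,t)=\mathrm EH_{I_q}(t),\qquad J(q,t)=\mathrm EJ_{I_q}(t).
$$

These are polynomials in $q$. By Lemma A4(i),

$$
t\,\partial_tH=J,\qquad0\le J\le H. \tag{A.2}
$$

We also need a crude bound at $t=1$. The mass function

$$
Q_I(j,\sigma)=n^{-1}(m/n)^{\sum_{i\in I}\sigma_i}(1+m/n)^{-|I|}
$$

satisfies

$$
-\ln Q_I(Y_I)\le\ln n+L\sum_{i\in I}\sigma_i+|I|\,m/n. \tag{A.3}
$$

Lemma A5 gives $H(q,1)\le\ln n+qmL+qm$. Since $\ln n\le L(1+\ln m)$,

$$
H(q,1)\le3qmL\qquad\text{for }q\ge m^{-3/4}. \tag{A.4}
$$

**Step 2: a differential inequality.** Fix $t$, $I$ and $i\in I$. Given $\Pi$ and $B_{1-t}$, sum the face terms of Lemma A3 over the pairs of cells of $Y_I$ whose labels differ only in $\sigma_i$. Let $W_{I,i}$ be the expectation of this sum. Different indices $i$ involve different pairs, and all face terms are nonnegative. Lemma A3 therefore gives

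$$
\sum_{i\in I}W_{I,i}\le2J_I. \tag{A.5}
$$

Apply Lemma A2 in each cell of $Y_{I\setminus i}$ that is cut by $\sigma_i$. Multiply by the probability of the cell, sum over cells, and take expectations. The terms of the lemma contribute as follows:

- The terms $\mathsf h$ give $H_I-H_{I\setminus i}$, by the chain rule for entropy.
- The terms $\mathsf j$ give $J_I-J_{I\setminus i}$, by orthogonality of conditional expectations.
- The terms $f\,u^\top(\mu_+-\mu_-)$ give $W_{I,i}$.
- The terms $\pi$ give at most $\mathrm P(\sigma_i=1)$.

Thus

$$
(H_I-H_{I\setminus i})+(J_I-J_{I\setminus i})\le W_{I,i}+\eta(H_I-H_{I\setminus i})+(3+\eta^{-1})\,\mathrm P(\sigma_i=1).
$$

For any set function $F$,

$$
q\,\frac{d}{dq}\mathrm EF(I_q)=\mathrm E\sum_{i\in I_q}\{F(I_q)-F(I_q\setminus i)\}.
$$

Summing over $i\in I_q$ and using (A.5) and $\mathrm EN\le m$, we obtain

$$
q\,\partial_q(H+J)\le2J+\eta\,q\,\partial_qH+(3+\eta^{-1})qm .
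$$

The derivative $\partial_qH$ is the sum over $i$ of the conditional entropy of $\sigma_i$ given $(Y_{I_q\setminus i},I_q,\Pi,B_{1-t})$. It is nonincreasing in $q$, because conditioning reduces entropy. Hence $q\,\partial_qH\le H$.

Now put

$$
h=\frac{H}{qt},\qquad j=\frac{J}{qt},\qquad \eta=\eta(t)=(tL)^{-1/2}.
$$

For $\varepsilon\le t\le1$ we have $\eta\le1$, so $(3+\eta^{-1})m/t=(3\eta^2+\eta)mL\le4\eta mL$. The inequality above becomes

$$
q\,\partial_q(h+j)\le j-h+\eta(h+4mL).
$$

By (A.2), $j-h=t\,\partial_th$. We conclude that

$$
-t\,\partial_th\le-q\,\partial_q(h+j)+\eta(t)\,(h+4mL). \tag{A.6}
$$

**Step 3: choice of the sampling fraction.** Let $q_0=m^{-3/4}$ and $q_1=m^{-1/4}$. The assumption on $\varepsilon$ ensures that $q_0/\varepsilon^2<q_1$. For $\varepsilon\le t\le1$, define

$$
\Psi(t)=\int_{q_0/t^2}^{q_1}\{h(q,t)+4mL\}\,\frac{dq}q .
$$

Differentiating and using (A.6) gives

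$$
-t\Psi'(t)\le-2h(q_0/t^2,t)+(h+j)(q_0/t^2,t)-(h+j)(q_1,t)+\eta(t)\Psi(t).
$$

Since $0\le j\le h$, the right side is at most $\eta(t)\Psi(t)$. Therefore

$$
\Psi(\varepsilon)\le\Psi(1)\exp\Big\{\int_\varepsilon^1\eta(t)\frac{dt}t\Big\}\le\Psi(1)\,e^{2/\sqrt{\varepsilon L}} .
$$

By (A.4), the integrand of $\Psi(1)$ is at most $7mL$. It follows that

$$
\begin{aligned}
\int_{q_0/\varepsilon^2}^{q_1}\{h(q,\varepsilon)-h(q,1)\}\frac{dq}q
&\le\Psi(\varepsilon)-\Psi(1)+14mL\ln(1/\varepsilon)\\
&\le\tfrac72\big(e^{2/\sqrt{\varepsilon L}}-1\big)mL\ln m+14mL\ln(1/\varepsilon).
\end{aligned}
$$

The last expression is $o(mL\ln m)$, while the range of integration has $dq/q$-measure $(\frac12-o(1))\ln m$. Hence there is a nonrandom $q\in[m^{-3/4},m^{-1/4}]$ with

$$
H(q,\varepsilon)\le\varepsilon H(q,1)+o(\varepsilon qmL).
$$

Fix this $q$, and let $S_t=-\ln\mathrm p(Y_{I_q}\mid B_{1-t},\Pi,I_q)$. Lemma A4(ii), Jensen's inequality and (A.4) give

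$$
\mathrm E(\varepsilon S_1-S_\varepsilon)_+\le2\sqrt{3\varepsilon qmL}=o(\varepsilon qmL).
$$

Since $\mathrm E(S_\varepsilon-\varepsilon S_1)=H(q,\varepsilon)-\varepsilon H(q,1)$, the last two displays imply

$$
\mathrm E(S_\varepsilon-\varepsilon S_1)_+=o(\varepsilon qmL). \tag{A.7}
$$

**Step 4: return to the full selection set.** Let $M=\lceil1/q\rceil$, and let $U_1,\dots,U_n$ be iid uniform on $(0,1)$, independent of $(B,\Pi)$. Put

$$
I^{(k)}=\{i:(k-1)q<U_i\le kq\}\quad(k<M),\qquad I^{(M)}=\{i:U_i>1-q\}.
$$

Each of these sets is distributed as $I_q$. Together they cover all indices, and the first $M-1$ are disjoint. Let $Y^{(k)}$ and $S^{(k)}_t$ be the corresponding versions of $Y_{I_q}$ and $S_t$. Let $\mathcal G$ be generated by $B_{1-\varepsilon}$, $\Pi$ and the $U_i$.

The labels $Y^{(k)}$ together determine $A^+=\{i:\sigma_i=1\}$, which has $2^N$ subsets. So

$$
2^{-N}\prod_{k=1}^M\mathrm p(Y^{(k)}\mid\mathcal G)
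$$

defines a function of total mass at most one on the values of $\bar Y=(Y^{(1)},\dots,Y^{(M)},A\cap A^+)$. When $N\ge m$ we have $A\subseteq A^+$, so $\bar Y$ determines $A$, and

$$
\mathrm p(\bar Y\mid\mathcal G)\le\mathrm p(A\mid\mathcal G)=\mathrm p(A\mid g_\varepsilon).
$$

By Lemma A5, on the event $\{N\ge m\}$,

$$
-\ln\mathrm p(A\mid g_\varepsilon)\le N+\sum_{k=1}^MS_\varepsilon^{(k)}+\Delta_1,
$$

where $\Delta_1\ge0$ and $\mathrm E\Delta_1\le1$. By (A.7) and $Mq\le2$,

$$
\sum_{k=1}^MS_\varepsilon^{(k)}\le\varepsilon\sum_{k=1}^MS_1^{(k)}+\Delta_2,
$$

where $\Delta_2\ge0$ and $\mathrm E\Delta_2=o(\varepsilon mL)$. Next use Lemma A5 and (A.3) for $k<M$, and (A.4) for $k=M$. This gives $\sum_kS_1^{(k)}\le NL+\Delta_3$, where $\Delta_3\ge0$ and

$$
\mathrm E\Delta_3\le M(1+\ln n)+m+3qmL=o(mL).
$$

Altogether, on $\{N\ge m\}$,

$$
-\ln\mathrm p(A\mid g_\varepsilon)\le N(\varepsilon L+1)+\Delta,\qquad\Delta\ge0,\quad\mathrm E\Delta=o(\varepsilon mL). \tag{A.8}
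$$

Fix $\delta>0$ and let $E=\{m\le N\le(1+\delta)m\}$. By (A.1), $E$ is independent of $B$, and $\mathrm P(E)\to e^{-1}-e^{-1-\delta}>0$. The left side of (A.8) is a function of $B$ alone. Since $\varepsilon L\to\infty$,

$$
\mathrm P\{-\ln\mathrm p(A\mid g_\varepsilon)>(1+3\delta)\varepsilon mL\}\;\mathrm P(E)\le\mathrm P(\Delta>\delta\varepsilon mL)\to0 .
$$

This proves (3). □

### A.3. Proofs of Theorems 2–4

**Proof of Theorem 2.** Choose $\omega\to\infty$ so slowly that $\omega(1/L+m/p)\to0$ and $\ln\omega=o(\ln m)$. Put $\varepsilon=1/\{\omega(1+\gamma)\}$. By (4),

$$
\varepsilon L\to\infty,\qquad\varepsilon\gamma\to0,\qquad\ln(1/\varepsilon)=o(\ln m).
$$

Let $c=\sqrt{1-\varepsilon}$ and $\xi=\sqrt\varepsilon\,g-c\tilde g$. Then $\xi$ is standard normal and independent of $g_\varepsilon$, and $g=cg_\varepsilon+\sqrt\varepsilon\,\xi$. We bound the projection of $\xi$ onto

$$
\mathcal W'=\mathcal W+\operatorname{span}(g_\varepsilon)
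$$

from above and from below.

*Upper bound.* Given $(g_\varepsilon,A)$, the law of $\xi$ is truncated normal. Lemma A1(i), applied to the untruncated law, gives

$$
\|\mathrm E(\xi\mid g_\varepsilon,A)\|^2\le-2\ln\mathrm p(A\mid g_\varepsilon).
$$

Let $\mathcal F$ be generated by $g_\varepsilon$, $A$ and the selected scores. Given $(g_\varepsilon,A)$, knowing these scores is equivalent to knowing $P_V\xi$, where $V=\operatorname{span}\{x_i:i\in A\}$. By Lemma A1(ii),

$$
\mathrm E\|\mathrm E(\xi\mid\mathcal F)-\mathrm E(\xi\mid g_\varepsilon,A)\|^2\le4m .
$$

Given $\mathcal F$, the component of $\xi$ orthogonal to $V$ is truncated normal, so $\operatorname{Cov}(\xi\mid\mathcal F)\preceq I$. The subspace $\mathcal W'$ is $\mathcal F$-measurable and has dimension at most $m+1$. Hence

$$
\mathrm E\|P_{\mathcal W'}\{\xi-\mathrm E(\xi\mid\mathcal F)\}\|^2\le m+1 .
$$

Combining these three bounds with Theorem 1 and $m=o(\varepsilon mL)$, we get

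$$
\|P_{\mathcal W'}\xi\|\le\sqrt{2\varepsilon mL}\,(1+o_p(1)). \tag{A.9}
$$

*Lower bound.* Write $\rho=\rho_{\mathcal W}$. There is nothing to prove on the event $\rho=0$. Otherwise, consider the vector

$$
w=P_{\mathcal W}g-c\rho^2g_\varepsilon=w_0-c\rho^2\sqrt\varepsilon\,\tilde g,\qquad w_0=P_{\mathcal W}g-c^2\rho^2g ,
$$

which lies in $\mathcal W'$. Direct calculation gives

$$
w_0^\top g=\varepsilon\rho^2\|g\|^2,\qquad\|w_0\|^2=\rho^2(1-2c^2\rho^2+c^4\rho^2)\|g\|^2 .
$$

The vector $w_0$ is a function of $g$, and so is independent of $\tilde g$. Thus $w_0^\top\tilde g=O_p(1)\|w_0\|$. Also $g^\top\tilde g=O_p(\sqrt p)$, and both $\|g\|^2$ and $\|\tilde g\|^2$ equal $p(1+o_p(1))$. It follows that

$$
\|w\|^2=\{\|w_0\|^2+c^2\rho^4\varepsilon p\}(1+o_p(1))=p\rho^2(1-c^2\rho^2)(1+o_p(1))
$$

and

$$
\begin{aligned}
w^\top\xi&=\sqrt\varepsilon\,\rho^2\{\varepsilon\|g\|^2+c^2\|\tilde g\|^2-c\sqrt\varepsilon\,g^\top\tilde g\}-c\,w_0^\top\tilde g\\
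&=\sqrt\varepsilon\,\rho^2p\,(1+o_p(1))+O_p(1)\|w\| .
\end{aligned}
$$

With $X=\rho^2/(1-c^2\rho^2)$, this shows that

$$
\|P_{\mathcal W'}\xi\|\ge\frac{w^\top\xi}{\|w\|}=\sqrt{\varepsilon pX}\,(1+o_p(1))+O_p(1). \tag{A.10}
$$

Since $\varepsilon mL\to\infty$, (A.9) and (A.10) imply $X\le2\gamma(1+o_p(1))$. Finally, $\rho^2/(1-\rho^2)=X/(1-\varepsilon X)$ and $\varepsilon\gamma\to0$. □

**Proof of Theorem 3.** The upper bound follows from Theorem 2, applied conditionally on the stack. For the lower bound, note that (4) implies $p\to\infty$ and $L/p=\gamma/m\to0$. Apply Lemma A6 with $\tau^2=2(1-\delta)L/p$, where $\delta\in(0,1)$ is fixed. Then $Z=1+o_p(1)$ and $m\tau^2=2(1-\delta)\gamma$. Since $\delta$ is arbitrary, the result follows. □

**Proof of Theorem 4.** It suffices to consider subsequences along which $\gamma$ is bounded or tends to infinity.

If $\gamma$ is bounded, then $m/p=\gamma/L\to0$ and (4) holds. Part (i) follows from Theorem 2, and the white-noise claim follows from Theorem 3.

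If $\gamma\to\infty$, part (i) is trivial because $\rho^*_{n,p,m}\le1$. For white noise, apply Lemma A6 with $\tau^2=K/m$, where $K$ is fixed. Its conditions hold because $p\tau^2/(2L)=K/(2\gamma)\to0$. The signal-to-noise ratio is then at least $K/Z$ with probability tending to one. Since $\mathrm EZ=1$ and $K$ is arbitrary, $\rho_{n,p,m}\to1$ in probability.

The bias is bounded, so these conclusions carry over to expectations. Part (i) gives the upper bound on the supremum. The lower bound holds because some realization of the white-noise stack has conditional mean bias at least as large as the overall mean. □
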